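# A short proof of the risk bounds for estimators of smooth functionals in Poincaré random shift models

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $X=\theta+\xi$ be an observation of an unknown vector $\theta$ in a separable Banach space, where the noise $\xi$ is centered, has a known distribution and satisfies a Poincaré inequality. For a Hölder smooth functional $f$, Koltchinskii and Zhilova bounded the mean squared error of an iterated bootstrap estimator of $f(\theta)$, as well as the error of its linear approximation. We give a short self-contained proof of their theorem. The bias operator is commuted with differentiation, so that the only Hölder conditions needed are those assumed on $f$ itself. The argument uses dominated convergence, the mean value inequality and one application of the Poincaré inequality. It also halves the constants in the linear approximation bound and, for smoothness above 2, gives the best possible exponent in its variance term.

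**Keywords** Smooth functionals · Bias reduction · Iterated bootstrap · Random shift model · Poincaré inequality

## 1 Introduction

In the classical theory of efficiency, from Fisher and Rao to Hájek and Le Cam, a smooth function of a parameter needs no special treatment. By the delta method, substituting an efficient estimator of $\theta$ into $f$ gives an efficient estimator of $f(\theta)$.

When the dimension is large, the bias caused by this substitution can dominate the error. Ibragimov, Nemirovski and Khasminskii [4] and Nemirovski [13] studied how much smoothness restores efficiency in the Gaussian white noise model. One way to use such smoothness is the iterated bootstrap of Hall and Martin [3]. It has been analyzed for the binomial model [5], for Gaussian models [6, 10, 11], for log-concave location families [9] and for models that admit a Gaussian approximation [7]. Other methods of bias reduction can be found in [2, 8].

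The subject of this note is the main theorem of Koltchinskii and Zhilova [12, Theorem 2], which treats the iterated bootstrap under additive noise with a finite Poincaré constant. Its proof in [12] first establishes an integral representation of the iterated bias, and then uses it to bound Hölder norms of the bias corrections. We show that both steps can be omitted, with the same estimator and the same assumptions. Section 2 contains the statements and a comparison with the earlier arguments. Section 3 contains the proofs.

## 2 Random shift models

Throughout, $E$ is a separable Banach space, and $\langle x,u\rangle$ is the value of $u\in E^*$ at $x\in E$. One observes $X=\theta+\xi$, where $\theta\in E$ is unknown and the noise has a known distribution with
$$
\mathbb E\xi=0,\qquad \nu:=(\mathbb E\|\xi\|^2)^{1/2}<\infty .
$$
By Jensen's inequality, $\mathbb E\|\xi\|^p\le\nu^p$ for $0<p\le2$. The covariance operator $\Sigma_\xi u:=\mathbb E\langle\xi,u\rangle\xi$ satisfies $\mathbb E\langle\xi,u\rangle^2\le\|\Sigma_\xi\|\|u\|^2$.

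Derivatives are taken in the sense of Fréchet, and multilinear forms carry the operator norm. Thus $f^{(j)}$ maps $E$ into the Banach space of bounded $j$-linear forms, and $(f^{(j)})'$ is identified isometrically with $f^{(j+1)}$. Fix
$$
s=k+1+\rho,\qquad k\in\{0,1,2,\dots\},\quad \rho\in(0,1].
$$
For a $k+1$ times differentiable $f:E\to\mathbb R$, put
$$
\|f\|_{C^s}:=\max_{0\le j\le k+1}\|f^{(j)}\|_{L_\infty}\ \vee\ \sup_{x\ne y}\frac{\|f^{(k+1)}(x)-f^{(k+1)}(y)\|}{\|x-y\|^\rho},
$$
where $\|g\|_{L_\infty}:=\sup_{x\in E}\|g(x)\|$. The sign $\lesssim_s$ denotes an inequality up to a factor that depends only on $s$.

For a bounded continuous function $g$ from $E$ into an arbitrary Banach space $F$, define the *bias operator* by
$$
(\mathcal Bg)(x):=\mathbb Eg(x+\xi)-g(x),\qquad x\in E .
$$
The expectation exists as a Bochner integral, since $g$ is bounded and has separable range. The function $\mathcal Bg$ is continuous by dominated convergence, and $\|\mathcal Bg\|_{L_\infty}\le2\|g\|_{L_\infty}$. Allowing vector values lets $\mathcal B$ act on the derivatives of $f$.

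The estimator of $f(\theta)$ is $f_k(X)$, where
$$
f_k:=\sum_{j=0}^k(-1)^j\mathcal B^jf .
$$
Since $\mathbb E_\theta f_k(X)=(f_k+\mathcal Bf_k)(\theta)$ and this sum telescopes,
$$
\mathbb E_\theta f_k(X)-f(\theta)=(-1)^k(\mathcal B^{k+1}f)(\theta). \tag{1}
$$

### 2.1 Gaussian shift models

The first result for this model concerned Gaussian noise. It comes from [10], and we quote it in the form given in [12, Theorem 1].

**Theorem 1** *If $\xi$ is Gaussian, then*
$$
\sup_{\|f\|_{C^s}\le1}\sup_{\theta\in E}\mathbb E_\theta(f_k(X)-f(\theta))^2\lesssim_s\big(\|\Sigma_\xi\|\vee\nu^{2s}\big)\wedge1 .
$$

For isotropic Gaussian noise in a Euclidean space, this rate is minimax optimal [10, Theorem 2.2]. We recover Theorem 1 as a special case of the next result.

### 2.2 Poincaré random shift models

The *Poincaré constant* $C_P(\xi)$ is the least $C$ such that
$$
\operatorname{Var}(g(\xi))\le C\,\mathbb E\|g'(\xi)\|^2 \tag{2}
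$$
for every continuously differentiable $g:E\to\mathbb R$. The following is the theorem of Koltchinskii and Zhilova [12, Theorem 2].

**Theorem 2** *If $C_P(\xi)<\infty$, then*
$$
\sup_{\|f\|_{C^s}\le1}\sup_{\theta\in E}\mathbb E_\theta(f_k(X)-f(\theta))^2\lesssim_s\big(\|\Sigma_\xi\|\vee C_P(\xi)\nu^{2\rho}\vee\nu^{2s}\big)\wedge1 . \tag{3}
$$
*If also $\nu\le1/2$, then*
$$
\sup_{\|f\|_{C^s}\le1}\sup_{\theta\in E}\big\|f_k(X)-f(\theta)-\langle\xi,f'(\theta)\rangle\big\|_{L_2(\mathbb P_\theta)}\le2\big(3C_P^{1/2}(\xi)\nu^\rho+\nu^s\big). \tag{4}
$$

Both bounds will follow from a sharper version of (4). Let $\beta:=(s-1)\wedge1$. Thus $\beta=\rho$ when $k=0$, and $\beta=1\ge\rho$ when $k\ge1$.

**Proposition 1** *Let $C_P(\xi)<\infty$, $\nu\le1/2$ and $\|f\|_{C^s}\le1$. Then, for every $\theta\in E$,*
$$
\big\|f_k(X)-f(\theta)-\langle\xi,f'(\theta)\rangle\big\|_{L_2(\mathbb P_\theta)}\le3C_P^{1/2}(\xi)\nu^\beta+\nu^s . \tag{5}
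$$

**Remark 1** For $s>2$, the exponent $\beta=1$ in (5) cannot be increased. Take $E=\mathbb R$, $\xi\sim N(0,\sigma^2)$, $f=\frac12\cos$ and $\theta=0$. Then $\|f\|_{C^s}\le1$, $f'(0)=0$ and $C_P^{1/2}(\xi)=\nu=\sigma$. Since $-\mathcal Bf=(1-e^{-\sigma^2/2})f$, we have $f_k=\lambda f$ for some $\lambda\ge1$. The left side of (5) is therefore at least
$$
\operatorname{Var}^{1/2}(f(\xi))=(1-e^{-\sigma^2})/\sqrt8 .
$$
This is of order $\sigma^2$ as $\sigma\to0$. With an exponent larger than 1 in place of $\beta$, the right side would be $o(\sigma^2)$.

**Remark 2** The proof of Theorem 2 in [12] rests on the representation
$$
(\mathcal B^jf)(\theta)=\mathbb Ef^{(j)}\Big(\theta+\sum_{l=1}^j\tau_l\xi_l\Big)[\xi_1,\dots,\xi_j],
$$
where the $\xi_l$ are copies of $\xi$, the $\tau_l$ are uniform on $[0,1]$, and all are independent. It is obtained from a binomial expansion and an interpolation over the cube $[0,1]^j$. From it one derives bounds on $\|\mathcal B^jf\|_{C^{1+\rho}}$. These are in Proposition 5 of [12], which refers for its proof to three statements of [10]. They are needed because Taylor's formula is then applied to $\mathcal B^kf$ and to $f_k$.

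The closest earlier argument to ours is in [11]. There, for general models, Hölder norms of $\mathcal B^jf$ are also bounded without a representation formula, by means of random homotopies and with constants depending on $s$. The principle that each application of $\mathcal B$ costs one derivative and gains one power of the noise level comes from these papers. Identity (1) and the application of (2) to a linearization remainder are taken from [12]. It is classical that convolution commutes with differentiation.

The simplification lies in the order of the steps. We first move all derivatives onto $f$, and only then use $\mathbb E\xi=0$. Taylor's formula is thus applied to $f^{(k)}$, whose derivative is Hölder by hypothesis. Likewise, we subtract $\langle\xi,f'(\theta)\rangle$ rather than $\langle\xi,f_k'(\theta)\rangle$ before applying (2), and bound the derivatives of the corrections in the supremum norm. No Hölder estimate for $\mathcal B^jf$ or $f_k$ is then required.

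## 3 Proofs

The only auxiliary fact is a rule for exchanging one power of $\mathcal B$ for one derivative.

**Lemma 1** *Let $g:E\to F$ be continuously differentiable, with $g$ and $g'$ bounded. Then, for every $m\ge1$, the function $\mathcal B^mg$ has the same properties, and*
$$
(\mathcal B^mg)'=\mathcal B^mg',\qquad \|\mathcal B^mg\|_{L_\infty}\le\nu\,\|\mathcal B^{m-1}g'\|_{L_\infty}.
$$

*Proof* The ratio $\|g(x+\xi+h)-g(x+\xi)-g'(x+\xi)h\|/\|h\|$ is at most $2\|g'\|_{L_\infty}$ and tends to $0$ as $h\to0$. By dominated convergence, its expectation also tends to $0$. Hence $(\mathcal Bg)'=\mathcal Bg'$, which is bounded and continuous, and the identity follows by induction on $m$.

By the mean value inequality,
$$
\|(\mathcal Bg)(x)\|\le\mathbb E\|g(x+\xi)-g(x)\|\le\nu\|g'\|_{L_\infty}.
$$
Apply this with $g$ replaced by $\mathcal B^{m-1}g$, whose derivative is $\mathcal B^{m-1}g'$. $\square$

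*Proof of Proposition 1* Lemma 1 applies to each of $f,f',\dots,f^{(k)}$. Put
$$
R(h):=f_k(\theta+h)-f(\theta)-\langle h,f'(\theta)\rangle,\qquad h\in E .
$$
The left side of (5) is at most $|\mathbb ER(\xi)|+\operatorname{Var}^{1/2}(R(\xi))$.

*The mean.* By $\mathbb E\xi=0$, identity (1) and $k$ applications of Lemma 1,
$$
|\mathbb ER(\xi)|\le\|\mathcal B^{k+1}f\|_{L_\infty}\le\nu^k\|\mathcal Bf^{(k)}\|_{L_\infty}.
$$
The derivative of $g:=f^{(k)}$ is $\rho$-Hölder with constant 1. Using $\mathbb E\xi=0$ again, and then the mean value inequality,
$$
\|(\mathcal Bg)(x)\|=\big\|\mathbb E\big[g(x+\xi)-g(x)-g'(x)\xi\big]\big\|\le\mathbb E\|\xi\|^{1+\rho}\le\nu^{1+\rho}.
$$
Hence $|\mathbb ER(\xi)|\le\nu^s$.

*The variance.* By Lemma 1, $R$ is continuously differentiable, with bounded derivative
$$
R'(h)=f'(\theta+h)-f'(\theta)+\sum_{j=1}^k(-1)^j(\mathcal B^jf')(\theta+h).
$$
We have $\|f'(\theta+h)-f'(\theta)\|\le\|h\|^\beta$. For $k=0$ this is the Hölder condition, and for $k\ge1$ it follows from $\|f''\|_{L_\infty}\le1$. For $1\le j\le k$, applying Lemma 1 $j$ times gives
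$$
\|\mathcal B^jf'\|_{L_\infty}\le\nu^j\|f^{(j+1)}\|_{L_\infty}\le\nu^j .
$$
Since $\nu\le1/2$, these bounds sum to at most $2\nu$, so $\|R'(h)\|\le\|h\|^\beta+2\nu$. By (2) and the triangle inequality in $L_2$,
$$
\operatorname{Var}^{1/2}(R(\xi))\le C_P^{1/2}(\xi)(\nu^\beta+2\nu)\le3C_P^{1/2}(\xi)\nu^\beta .
$$
Adding the bounds on the mean and the standard deviation gives (5). $\square$

*Proof of Theorem 2* For $\nu\le1/2$ we have $\nu^\beta\le\nu^\rho$, so (5) implies (4).

To prove (3), fix $\theta$ and $f$ with $\|f\|_{C^s}\le1$, and write
$$
D:=\|f_k(X)-f(\theta)\|_{L_2(\mathbb P_\theta)},\qquad M:=\|\Sigma_\xi\|^{1/2}\vee C_P^{1/2}(\xi)\nu^\rho\vee\nu^s .
$$
Since $\|\mathcal B^jf\|_{L_\infty}\le2^j$, we always have $D\le1+\sum_{j=0}^k2^j\le2^s$. If $\nu\le1/2$, then (5) and $\mathbb E\langle\xi,f'(\theta)\rangle^2\le\|\Sigma_\xi\|$ give $D\le5M$. If $\nu>1/2$, then $M\ge2^{-s}$, and so $D\le4^sM$. In either case $D\le(5\vee4^s)(M\wedge1)$, and squaring gives (3). $\square$

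*Proof of Theorem 1* For Gaussian $\xi$ and continuously differentiable $g$, the Gaussian Poincaré inequality [1, Section 5.5] states that $\operatorname{Var}(g(\xi))\le\mathbb E\langle\Sigma_\xi g'(\xi),g'(\xi)\rangle$. Thus $C_P(\xi)\le\|\Sigma_\xi\|$. If $\nu\le1$, the middle term in (3) is then at most the first. If $\nu>1$, the right sides in (3) and in Theorem 1 both equal 1. $\square$
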